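# Truncating the error simplifies the proof of efficiently private linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Private regression is useful only if the cost of privacy vanishes quickly as data accumulate. Honkela et al. [9] showed that adding Laplace noise to the sufficient statistics moves the posterior mean by $\mathcal O(1/n)$ on $n$ samples, and that no private mechanism approaches an exponential family posterior expectation faster. However, their upper bound and its shorter successors [2, 10, 12] must control the inverse of a noisy matrix that can be arbitrarily close to singular. Here we show that this step can be removed. Once truncated at a fixed level, the error is at most $Z/n$ for a single random variable $Z$, at every sample size and for noise of any magnitude. This takes one subtraction and one division, and efficiency follows by choosing a quantile of $Z$. We prove the full result, including privacy, the lower bound and the explicit dependence on the dimension and the privacy budget.

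## 1 Introduction

Perturbing sufficient statistics [7, 11] is among the simplest ways to learn under differential privacy [5]. The main asymptotic result of Honkela et al. [9] is that, in Bayesian linear regression, this method approaches the non-private estimate at the optimal rate $1/n$. Most of their proof is spent on the upper bound, which we reduce to a few lines. The arguments for privacy and for the lower bound are standard, and we include them in compact form to make the proof complete.

## 2 Efficiently private learning by truncation

The non-private and private posterior means solve two linear systems,

$$
A\mu_{NP}=a,\qquad (A+\Delta)\mu_{DP}=a+\delta. \tag{1}
$$

Here $A$ and $a$ grow linearly in $n$, while the distribution of the noise $(\Delta,\delta)$ stays fixed. Subtraction shows that the error $h=\mu_{DP}-\mu_{NP}$ satisfies

$$
Ah=\delta-\Delta\mu_{NP}-\Delta h. \tag{2}
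$$

The difficulty is that $h$ appears on both sides. Solving for it brings in $(A+\Delta)^{-1}$, which can be bounded only after unfavourable noise has been excluded.

We do not solve for $h$. Whether the error exceeds a threshold $C/n<1$ depends only on $\min\{\|h\|,1\}$. Dividing Eq. (2) by $\max\{1,\|h\|\}$ replaces $h$ with a vector of exactly that length. The last term then has norm at most $\|\Delta\|$, and it can be treated like the other noise terms.

The idea is related to a classical device of numerical analysis, in which the error of a linear system is measured relative to the perturbed solution [6]. Our contribution is to observe that a normalisation of this kind gives the whole probabilistic statement directly.

## 3 Results

We prove the four parts of the result of [9] in the Supplementary Information.

1. No private mechanism converges to an exponential family posterior expectation faster than $1/n$ (Theorem 1; Theorem 1 of [9]).
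2. Robust private linear regression is $\epsilon$-differentially private (Theorem 2; Theorem 6 of [9]).
3. It is asymptotically consistent and efficiently private (Theorem 3; Theorems 7 and 8 of [9]).
4. For large $n$, with high probability,

$$
\|\mu_{DP}-\mu_{NP}\|_1=\mathcal O\!\left(\frac{d^2B_xB_y\|\overline{xx}^{-1}\|_1+d^3B_x^2\|\overline{xx}^{-1}\|_1^2\,\|\overline{xy}\|_1}{n\epsilon}\right) \tag{3}
$$

(Theorem 4; Section B.3 of [9]). The notation is defined in Methods.

The analysis in [9] assumes $\overline{xx}>0$ and treats $\|\overline{xx}^{-1}\|_1$ as a constant. We state this assumption explicitly: the smallest eigenvalue of $\overline{xx}$ stays bounded away from zero. Nothing is lost, because efficiency fails along every sequence of data sets that violates it (Section B.2).

## 4 Methods

### 4.1 Linear regression model

The inputs are $x_i\in\mathbb R^d$ and the targets are $y_i\in\mathbb R$. The model is

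$$
y_i\mid x_i\sim N(x_i^T\beta,\lambda^{-1}),\qquad \beta\sim N(\beta_0,\Lambda_0^{-1}),
$$

with fixed $\lambda>0$ and positive definite $\Lambda_0$. Write $n\overline{xx}=\sum_i x_ix_i^T$, $n\overline{xy}=\sum_i x_iy_i$ and $n\overline{yy}=\sum_i y_i^2$. The posterior mean solves the first system in Eq. (1), where

$$
P=\Lambda_0/\lambda,\qquad A=n\overline{xx}+P,\qquad a=n\overline{xy}+P\beta_0 .
$$

Matrix norms are always those induced by the vector norm in use.

### 4.2 Differential privacy

Two data sets of equal size are neighbours if they differ in one record. A mechanism $\mathcal M$ is *$\epsilon$-differentially private* [5] if

$$
\Pr\{\mathcal M(\mathcal D)\in S\}\le e^\epsilon\Pr\{\mathcal M(\mathcal D')\in S\}
$$

for all neighbours $\mathcal D,\mathcal D'$ and all measurable sets $S$.

### 4.3 Robust private linear regression

The mechanism of [9] first projects each $x_{ij}$ to $[-B_x,B_x]$ and each $y_i$ to $[-B_y,B_y]$. As in the analysis there, both posterior means refer to the projected data.

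It then adds independent centred Laplace noise to the upper triangle of $n\overline{xx}$, to the entries of $n\overline{xy}$ and to $n\overline{yy}$. The respective scales are

$$
b_{xx}=\frac{d(d+1)B_x^2}{p_1\epsilon},\qquad b_{xy}=\frac{2dB_xB_y}{p_2\epsilon},\qquad b_{yy}=\frac{B_y^2}{p_3\epsilon},
$$

where $p_1,p_2>0$, $p_3\ge0$ and $p_1+p_2+p_3=1$. If $p_3=0$, the last statistic is omitted. The rates in [9] are for $p_1=p_2=1/2$, and we allow any fixed split.

The noise added to $n\overline{xx}$, extended symmetrically, is $\Delta$, and the noise added to $n\overline{xy}$ is $\delta$. Since $\det(A+\Delta)$ is a non-zero polynomial in variables with a joint density, Eq. (1) determines $\mu_{DP}$ almost surely.

### 4.4 Alternative proofs used in comparisons

The proof in [9] splits the error in two, expands a difference of inverses, bounds the noisy inverse for large $n$ and combines two Gamma quantiles. It leaves two repairable gaps: how large $n$ must be depends on the noise, and $\|\Delta\|_1$, a maximum of $d$ Gamma variables, is treated as a single one.

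The shortest direct proof we know starts from $h=(A+\Delta)^{-1}(\delta-\Delta\mu_{NP})$, as in Wang's analysis for Gaussian noise [12]. It then

- (a) restricts to an event such as $\|A^{-1}\|\|\Delta\|\le1/2$;
- (b) bounds the noisy inverse on that event;
- (c) shows that the event is likely;
- (d) bounds the remaining noise in probability;
- (e) adds the failure probabilities.

Similar restrictions on the noise appear in [2, 10] and in the textbook perturbation bound [8, Ch. 7]. The delta method, applied to private exponential families in [1], delegates (a) and (b) to the local smoothness of the solution map and gives no finite-sample bound.

Our proof of Theorem 3 keeps only (d), and one division replaces the other four steps. A tail estimate is needed only to evaluate the constant in Theorem 4.

# Supplementary Information

## A Theoretical background

### A.1 Definition of asymptotic efficiency

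**Definition 1** ([9]). Consider a sequence of data sets of sizes $n\to\infty$. A private estimate $\hat\theta_{\mathcal M}$ is *asymptotically consistent* if its distance from the non-private estimate $\hat\theta_{NP}$ tends to zero in probability. It is *asymptotically efficiently private* if every $\alpha>0$ admits constants $C,N$ with

$$
\Pr\{\|\hat\theta_{\mathcal M}-\hat\theta_{NP}\|>C/n\}<\alpha\qquad\text{for all } n\ge N.
$$

Efficiency implies consistency, and neither property depends on the choice of norm.

The benchmark for the rate is the posterior mean of the expectation parameter of an exponential family. With sufficient statistics $z_1,\dots,z_n$ and a conjugate prior with parameters $n_0,z_0$, it is [4]

$$
\hat\theta_{NP}=\frac{n_0z_0+\sum_{i=1}^n z_i}{n_0+n}. \tag{4}
$$

**Theorem 1.** *Take two data sequences that differ only in their first records, which have statistics $z\ne z'$. Let $\mathcal M$ be $\epsilon$-differentially private, and let $\limsup nf(n)=0$. For every large $n$, at least one of the two data sets of size $n$ satisfies*

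$$
\Pr\{\|\hat\theta_{\mathcal M}-\hat\theta_{NP}\|>f(n)\}\ge\frac1{1+e^\epsilon}.
$$

*Hence no private mechanism converges faster than $1/n$.*

*Proof.* We use the standard two-point argument [3, 9]. Call the data sets $\mathcal D,\mathcal D'$ and their non-private estimates $\theta,\theta'$. By Eq. (4), $\|\theta-\theta'\|=\|z-z'\|/(n_0+n)$, which exceeds $2f(n)$ for large $n$. Every output is then farther than $f(n)$ from $\theta$ or from $\theta'$, so

$$
\begin{aligned}
1&\le\Pr\{\|\mathcal M(\mathcal D)-\theta\|>f(n)\}+\Pr\{\|\mathcal M(\mathcal D)-\theta'\|>f(n)\}\\
&\le\Pr\{\|\mathcal M(\mathcal D)-\theta\|>f(n)\}+e^\epsilon\Pr\{\|\mathcal M(\mathcal D')-\theta'\|>f(n)\}.
\end{aligned}
$$

One of the last two probabilities is therefore at least $1/(1+e^\epsilon)$. ∎

### A.2 Example: linear regression

The proof uses only that neighbouring estimates are at least a constant times $1/n$ apart, so it also applies to regression. Fix $x_1\neq0$ and change $y_1$ from $B_y$ to $-B_y$. This leaves $\overline{xx}$ and $A$ unchanged and gives $A(\mu_{NP}-\mu'_{NP})=2B_yx_1$. Thus

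$$
\|\mu_{NP}-\mu_{NP}'\|_2\ge\frac{2B_y\|x_1\|_2}{ndB_x^2+\|P\|_2},
$$

and the rate $1/n$ cannot be improved for this model either.

## B Differentially private linear regression

### B.1 Privacy of the mechanism

**Theorem 2.** *The mechanism of Section 4.3 is $\epsilon$-differentially private.*

*Proof.* This is the Laplace mechanism calculation [5]. Let $T_k$ be the statistics being released and $b_k$ their noise scales. The output density at $t$ is proportional to $\exp(-\sum_k|t_k-T_k(\mathcal D)|/b_k)$, with a normalising constant independent of $\mathcal D$. By the triangle inequality, the log-ratio of the densities for two neighbours is at most

$$
\sum_k\frac{|T_k(\mathcal D)-T_k(\mathcal D')|}{b_k}\le\frac{d(d+1)}2\cdot\frac{2B_x^2}{b_{xx}}+d\cdot\frac{2B_xB_y}{b_{xy}}+\frac{B_y^2}{b_{yy}}=\epsilon,
$$

where the last summand is absent if $p_3=0$. Integrating gives privacy of the release and of any function of it, including $\mu_{DP}$. ∎

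### B.2 Asymptotic consistency and efficiency

**Lemma 1.** *For every norm, every $r>0$ and every solution of Eq. (1), the error $h=\mu_{DP}-\mu_{NP}$ satisfies*

$$
\min\{\|h\|,r\}\le\|A^{-1}\|\Big(\|\delta\|+\big(\|\mu_{NP}\|+r\big)\|\Delta\|\Big).
$$

*Proof.* By Eq. (2),

$$
\|h\|\le\|A^{-1}\|\big(\|\delta\|+\|\Delta\|\|\mu_{NP}\|+\|\Delta\|\|h\|\big).
$$

Divide by $\max\{1,\|h\|/r\}$. Both occurrences of $\|h\|$ become $\min\{\|h\|,r\}$, which is at most $r$, and the other terms do not increase. ∎

**Theorem 3.** *For all $\sigma,\alpha>0$ there is a constant $C$ such that every data set of size $n>C$ with $\overline{xx}\succeq\sigma I$ satisfies*

$$
\Pr\{\|\mu_{DP}-\mu_{NP}\|_2>C/n\}<\alpha .
$$

*Thus the mechanism is asymptotically consistent and efficiently private, uniformly over such data sets.*

*Proof.* Use the Euclidean norm. Since $A\succeq n\sigma I$, we have $\|A^{-1}\|\le1/(n\sigma)$, and hence $\|\mu_{NP}\|\le m:=(\sqrt d\,B_xB_y+\|P\beta_0\|)/\sigma$. Lemma 1 with $r=1$ gives

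$$
\min\{\|h\|,1\}\le\frac Zn,\qquad Z:=\frac{\|\delta\|+(m+1)\|\Delta\|}{\sigma}.
$$

The distribution of $Z$ depends on neither $n$ nor the data. Choose $C$ with $\Pr\{Z>C\}<\alpha$. For $n>C$, the event $\|h\|>C/n$ implies $Z>C$. ∎

**Remark (the assumption is necessary).** Suppose that the smallest eigenvalue of $\overline{xx}$ tends to zero along a subsequence of data sets, with unit eigenvectors $v=v_n$. By Eq. (2),

$$
v^T(\delta-\Delta\mu_{NP})=(\overline{xx}\,v)^T(nh)+v^T(P+\Delta)h .
$$

Under efficiency, $nh$ is bounded in probability, so the right side tends to zero in probability. However, some coordinate of $v$ has $|v_j|\ge d^{-1/2}$. Conditioning on all noise except $\delta_j$ shows that the left side has a density bounded by $\sqrt d/(2b_{xy})$, so it cannot tend to zero.

Efficiency along a sequence therefore holds exactly when $\liminf\lambda_{\min}(\overline{xx})>0$. For independent, identically distributed projected inputs with a non-singular second moment matrix, this condition holds almost surely by the law of large numbers.

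### B.3 Convergence rate

The explicit rate follows from the same lemma. All norms in this section are $\ell_1$ norms, so the norm of a matrix is its largest absolute column sum.

**Theorem 4.** *Let $\overline{xx}$ be invertible and $0<\alpha<1$. Put $\kappa=\|\overline{xx}^{-1}\|$, $r=b_{xy}/b_{xx}$, $g=3d+2\log(1/\alpha)$ and*

$$
R=g\big(6\kappa b_{xy}+4\kappa^2\|\overline{xy}\|\,b_{xx}\big).
$$

*If $n>\max\{2\kappa\|P\|,\ 2\kappa\|P\beta_0\|/r,\ R/r\}$, then $\Pr\{\|\mu_{DP}-\mu_{NP}\|>R/n\}<\alpha$.*

*Proof.* For every vector $v$,

$$
n\|v\|\le\kappa\|(A-P)v\|\le\kappa\|Av\|+n\|v\|/2 .
$$

Hence $\|A^{-1}\|\le2\kappa/n$ and $\|\mu_{NP}\|\le2\kappa\|\overline{xy}\|+r$.

The norms of $\delta/b_{xy}$ and of the $d$ columns of $\Delta/b_{xx}$ are each distributed as a sum $G$ of $d$ independent standard exponential variables, and $\mathbb E\,e^{G/2}=2^d$. By Markov's inequality and a union bound, the probability that any of them exceeds $g$ is at most

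$$
(d+1)2^de^{-g/2}\le(4e^{-3/2})^d\alpha<\alpha .
$$

If none exceeds $g$, Lemma 1 gives

$$
\min\{\|h\|,r\}\le\frac{2\kappa g}{n}\Big(b_{xy}+\big(2\kappa\|\overline{xy}\|+2r\big)b_{xx}\Big)=\frac Rn<r,
$$

and so $\|h\|\le R/n$. ∎

For $p_1=p_2=1/2$ the scales are $b_{xy}=4dB_xB_y/\epsilon$ and $b_{xx}=2d(d+1)B_x^2/\epsilon$. With probability greater than $1-\alpha$, and for $n$ as in Theorem 4, we obtain

$$
\|\mu_{DP}-\mu_{NP}\|_1\le\frac{3d+2\log(1/\alpha)}{n\epsilon}\Big(24\,dB_xB_y\|\overline{xx}^{-1}\|_1+8\,d(d+1)B_x^2\|\overline{xx}^{-1}\|_1^2\,\|\overline{xy}\|_1\Big).
$$

This is Eq. (3) for every fixed $\alpha$, and also for $\alpha$ as small as $e^{-d}$.
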